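# ONE-ARMED BANDITS—THE EXACT COST OF STOPPING FOR ARBITRARY DISCOUNT SEQUENCES

Claude

*Autonomous unpublished manuscript*

One of two arms, one known and one unknown, is pulled at each stage, and the reward at stage $m$ has weight $\alpha_m$. A stopping strategy never leaves the known arm after pulling it. Berry and Fristedt (1979) proved that such strategies lose nothing in every Bernoulli bandit if and only if $(\alpha_1,\alpha_2,\cdots)$ is regular. We determine how much they lose when it is not. For each discount sequence, the supremum over bandits with nonnegative rewards of the ratio of the optimal payoff to the best stopping payoff is $1+D$, where $D$ is an explicit function of the sequence that vanishes exactly in the regular case. Over Bernoulli bandits alone, the greatest loss, in units of the payoff of the known arm, lies between a constant times $D^7$ and $D$. Stopping always secures the fraction $e/(e+1)$ of the optimum, and this is best possible even for Bernoulli bandits. We also find, for every $k$, the sharp bound on the loss when $k$ returns to the unknown arm are allowed.

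## 1. Introduction

A decision maker pulls one of two arms at each of the stages $1,2,\cdots$. The *left arm* $\mathcal L$ pays a known amount $\lambda>0$. (Random rewards with a known distribution may be replaced by their mean.) The *right arm* $\mathcal R$ pays $X_1,X_2,\cdots$ on its successive pulls. Given a random distribution $\rho$ on $[0,\infty)$, the $X_i$ are independent with distribution $\rho$. We write $R$ for the law of $\rho$ and $\theta$ for the mean of $\rho$, and we assume $E\theta<\infty$. The bandit is *Bernoulli* if $X_i\in\{0,1\}$ and $\lambda\le1$.

A *discount sequence* $\mathbf A=(\alpha_1,\alpha_2,\cdots)$ is nonnegative and nonincreasing; we scale it to have sum 1. Put
$$\gamma_m=\sum_{i\ge m}\alpha_i,\qquad \Gamma(n)=\gamma_{n+1},\qquad \alpha_\infty=\Gamma(\infty)=0 .$$
If $Z_m$ is the reward at stage $m$ under a strategy $\tau$, the expected payoff is $W(\tau)=E\sum\alpha_mZ_m$.

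A *return* is a pull of $\mathcal R$ that immediately follows a pull of $\mathcal L$. A *stopping strategy* makes no returns. Let $V$ be the supremum of $W$ over all strategies, and let $V_k$ be the supremum over those that never make more than $k$ returns. Randomization is allowed; conditioning on it shows that it affects none of these suprema. Clearly
$$E(\lambda-\theta)^+\le\lambda\le V_0\le V_1\le\cdots\le V. \tag{1.1}$$

Let $\mathcal F_n$ be generated by $X_1,\cdots,X_n$ and any independent randomization, and put $\mu_n=E(\theta\mid\mathcal F_n)$. A *schedule* is a nondecreasing sequence $\mathbf n=(n_1,n_2,\cdots)$ in $\{0,1,\cdots,\infty\}$. It prescribes that the $j$th pull of $\mathcal L$ come after exactly $n_j$ pulls of $\mathcal R$, and so at stage $n_j+j$. A strategy is the same thing as a random schedule $(N_1,N_2,\cdots)$ whose entries are stopping times for $(\mathcal F_n)$. A schedule makes at most $k$ returns exactly when it has at most $k+1$ distinct values, $\infty$ being counted as a value.

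**Lemma 1.1.** *Let $T=\sum_j\alpha_{N_j+j}$ be the total weight of the stages at which $\tau$ pulls $\mathcal L$. Then*
$$W(\tau)=E\theta+E[(\lambda-\theta)T]=E\theta+\sum_jE[\alpha_{N_j+j}(\lambda-\mu_{N_j})]. \tag{1.2}$$

**Proof.** The event that the $i$th pull of $\mathcal R$ occurs at stage $m$ belongs to $\mathcal F_{i-1}$, and $E(X_i\mid\mathcal F_{i-1},\rho)=\theta$. Hence
$$EZ_m=E\theta+E[\lambda-\theta;\ \mathcal L\text{ is pulled at stage }m]. \tag{1.3}$$
Summing gives the first equality. For the second, condition on $\mathcal F_n$ on the event $\{N_j=n\}$. □

The last sum in (1.2) has a deterministic counterpart. For a bounded sequence $u=(u_0,u_1,\cdots)$ put
$$G(\mathbf n,u)=\sum_j\alpha_{n_j+j}\,u_{n_j},$$
where terms with $n_j=\infty$ are zero. Let $J(u)$ be the supremum of $G(\mathbf n,u)$ over all schedules, and $J_k(u)$ the supremum over those with at most $k+1$ values. In particular, $J_0(u)=\sup_n\Gamma(n)u_n$.

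**Definition 1.1.** For $0<v\le1$ let $u^v_n=\min\{1,v/\Gamma(n)\}$, with $v/0=\infty$. The *defect* of $\mathbf A$ is
$$D(\mathbf A)=\sup_v\,[J(u^v)-v]=\sup_{v,\,\mathbf n}\Big[\sum_j\alpha_{n_j+j}\min\Big\{1,\frac{v}{\gamma_{n_j+1}}\Big\}-v\Big].$$

Since $J_0(u^v)=v$, the defect is nonnegative.

Berry and Fristedt (1979) call $\mathbf A$ *regular* when $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$ for all $m$. Their Theorem 2.1 states that regularity is necessary and sufficient for every Bernoulli bandit to have an optimal stopping strategy. It covers the finite horizon case of Bradt, Johnson and Karlin (1956) and the geometric case of Bellman (1956). General reward distributions are treated in Berry and Fristedt (1985, Chapter 5). Later work that uses the reduction to stopping, such as Clayton and Berry (1985) and Yu (2011), does so for regular sequences. We know of no earlier determination of the loss for nonregular ones.

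Section 2 contains the main result: for each $\mathbf A$, the supremum of $V/V_0$ is $1+D(\mathbf A)$ (Theorem 2.1). Section 3 shows that $D\le1/e$, that $D$ is small for nearly regular sequences, and that $D=0$ exactly for regular ones. Section 4 gives the sharp bound on $V-V_k$ and shows that Bernoulli bandits approach it (Theorem 4.1). In Section 5 we fix $\mathbf A$ again and prove that the defect controls the loss in Bernoulli bandits from both sides (Theorem 5.1). Thus both implications in the theorem of Berry and Fristedt become quantitative.

Some related work should be noted. Farias and Madan (2011) and Guha and Munagala (2013) obtain constant-factor guarantees for strategies that never revisit an arm. Their loss comes from having many unknown arms over a finite horizon, not from the discounting. The constant $1/e$ is familiar from the prophet inequalities of Hill and Kertz (1983) and from the minimax pricing problem of Bergemann and Schlag (2008), whose random price serves as the threshold in our Theorem 3.2. The examples in Section 2 hide information until a prescribed number of observations have been made, an idea taken from secret sharing (Blakley, 1979; Shamir, 1979).

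## 2. The defect and the cost of stopping

We first compute the defect of the sequence with which Berry and Fristedt illustrate the need for a return.

**Example 2.1.** Let $\mathbf A=\frac16(4,1,1,0,\cdots)$. In evaluating $J(u^v)$ we may suppose that $\mathcal L$ is pulled at stage 3. The only such order of pulls with a return is $\mathcal L,\mathcal R,\mathcal L$, so
$$D(\mathbf A)=\max_v\Big[\tfrac46v+\tfrac16\min\{1,3v\}-v\Big]=\tfrac1{18}.$$
In Example 2.1 of Berry and Fristedt (1979), $V/V_0=37/36$. According to the next theorem, the supremum of $V/V_0$ for this sequence is $19/18$.

**Theorem 2.1.** *Let $\mathbf A$ be any discount sequence.*

(i) *To each strategy $\tau$ there corresponds a randomized stopping strategy $\tau'$, constructed from $\tau$ and $\mathbf A$ alone, such that for all $R$ and $\lambda$,*
$$W(\tau)-W(\tau')\le D(\mathbf A)\,E(\lambda-\theta)^+ .$$

(ii) *We have*
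$$\sup_{R,\lambda}\frac{V-V_0}{V_0}=\sup_{R,\lambda}\frac{V-V_0}{\lambda}=D(\mathbf A).$$
*Both suprema are unchanged if we require that $\lambda\le 1$ and that the rewards take finitely many values in $[0,1]$.*

**Remark.** The proof does not use the monotonicity of $\mathbf A$.

**Proof.** *Part I, the upper bound.* Let $\tau=(N_j)$. Put $c_j=\alpha_{N_j+j}/\Gamma(N_j)$, with $0/0=0$, and put $C_j=c_1+\cdots+c_j$ and $C_0=0$. Take an independent variable $U$, uniform on $(0,1)$. Define $N=N_j$ if $C_{j-1}\le U<C_j$, and $N=\infty$ if there is no such $j$.

On $\{N_j=n\}$ the numbers $c_1,\cdots,c_j$ are known after $n$ pulls of $\mathcal R$. Therefore $N$ is a stopping time. Let $\tau'$ pull $\mathcal R$ exactly $N$ times and then $\mathcal L$ forever.

Given everything except $U$, the index $j$ is selected with probability
$$p_j=(C_j\wedge1)-(C_{j-1}\wedge1)\le c_j .$$
The weight given to $\mathcal L$ is $\sum c_j\Gamma(N_j)$ under $\tau$ and $\Gamma(N)$ under $\tau'$. By (1.2),
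$$W(\tau)-W(\tau')=E[(\lambda-\theta)\Delta],\qquad \Delta=\sum_j(c_j-p_j)\Gamma(N_j)\ge0 .$$
It suffices to show that $\Delta\le D(\mathbf A)$ on every path.

If all $C_j\le1$, then $\Delta=0$. Otherwise let $i$ be the first index with $C_i>1$, and let $v=\Gamma(N_i)>0$. For $j<i$ we have $p_j=c_j$ and $\Gamma(N_j)\ge v$. For $j>i$ we have $p_j=0$ and $\Gamma(N_j)\le v$. Also $\sum p_j=1$. Consequently
$$\Delta=\sum_j(c_j-p_j)\,(\Gamma(N_j)\wedge v)=\sum_j\alpha_{N_j+j}u^v_{N_j}-v\le D(\mathbf A).$$
This proves (i). By (1.1), the first supremum in (ii) is at most the second, and the second is at most $D(\mathbf A)$.

*Part II, the lower bound.* Since $J(u^1)=1$, it is enough to fix $v\in(0,1)$ and construct a sequence of bandits for which
$$V_0/\lambda\to1,\qquad \liminf V/\lambda\ge1-v+J(u^v). \tag{2.1}$$
Write $u=u^v$. Let $H\ge1$ be the least integer with $\Gamma(H)\le v$, and put $w_t=u_{t+1}-u_t\ge0$ for $0\le t<H$. Then $u_0=v$ and
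$$\sum_{n\le t<H}w_t=1-u_n,\qquad n\ge0. \tag{2.2}$$

Let $q$ be a prime, which will tend to infinity, and set $\eta=1/q$ and $\lambda=\eta^2$. The right arm has a hidden *type*. This equals $t<H$ with probability $\eta w_t$, and equals $H$ with the remaining probability. Given the type $t$, a hidden subspace is drawn uniformly from the $t$-dimensional subspaces of $\mathbb F_q^H$.

Given the type and the subspace, each pull independently produces a *label* $Y$, uniform on the subspace, and an independent *bit* $\zeta$. The bit equals 1 with probability $\eta$ if $t<H$, and is always 0 if $t=H$. The reward is
$$(1-\eta^3)\zeta+\eta^3\iota(Y),$$
where $\iota$ is a fixed injection of $\mathbb F_q^H$ into $[0,1]$. The reward determines both the label and the bit.

We have $\theta=\eta+O(\eta^3)$ for types $t<H$ and $\theta=O(\eta^3)$ for type $H$. In particular, $E\theta/\lambda\to1-v$. Let $E_t$ denote expectation given type $t$, with every bit replaced by 0. This replacement changes the conditional expectation of $T$ by at most $\sum_m\alpha_m\min\{1,m\eta\}$, which tends to 0. Thus (1.2) gives, uniformly in $\tau$,
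$$W(\tau)/\lambda=1-v+E_HT-\sum_{t<H}w_tE_tT+o(1). \tag{2.3}$$

Let $I_n$ be the event that the first $n$ labels are linearly independent. Under type $t<n$ it is impossible. Under type $t\ge n$ its complement has probability at most $\sum_{i=0}^{n-1}q^{i-t}\le1/(q-1)$. Moreover, given $I_n$, the first $n$ labels are uniform on the linearly independent $n$-tuples, because their law is invariant under invertible linear maps. This conditional law is the same for all $t\ge n$.

Consider a stopping strategy with stopping time $N$, so that $T=\Gamma(N)$. For $n<H$, let $\pi_n$ be the probability of $\{N=n\}$ under the conditional law just described, the bits being 0. Under every type $t\ge n$ this event has probability $\pi_n+o(1)$, uniformly in the strategy. Since $\Gamma(n)\le v$ for $n\ge H$,
$$E_HT\le v+\sum_{n<H}\pi_n(\Gamma(n)-v)+o(1).$$
On the other hand, by (2.2),
$$\sum_{t<H}w_tE_tT\ge\sum_{n<H}\pi_n\Gamma(n)(1-u_n)-o(1)=\sum_{n<H}\pi_n(\Gamma(n)-v)-o(1).$$
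Now (2.3) and (1.1) show that $V_0/\lambda\to1$.

Finally, fix a schedule $\mathbf n$. Put $N_j=n_j$ on $I_{n_j\wedge H}$ and $N_j=\infty$ elsewhere. These stopping times are nondecreasing, since the events $I_n$ decrease. For this strategy
$$E_HT\to\sum_j\alpha_{n_j+j},\qquad E_tT\to\sum_{j:\,n_j\le t}\alpha_{n_j+j}\quad(t<H).$$
By (2.2) and (2.3), $W/\lambda\to1-v+G(\mathbf n,u)$. As $\mathbf n$ was arbitrary, (2.1) follows. □

## 3. Bounds for the defect

When $\gamma_m>0$, put $\beta_m=\gamma_{m+1}/\gamma_m$. Regularity means that these ratios are nonincreasing, which is the case $\kappa=1$ of the hypothesis in (ii) below.

**Theorem 3.1.** (i) *For every $\mathbf A$, $D(\mathbf A)\le1/e$.*

(ii) *Suppose that $\kappa\ge1$ and that $\beta_n^\kappa\le\beta_m$ whenever $m\le n$ and $\gamma_n>0$. Then $D(\mathbf A)\le(\log\kappa)/e$.*

(iii) *$D(\mathbf A)=0$ if and only if $\mathbf A$ is regular.*

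**Proof.** Fix $v$ and $\mathbf n$, write $m_j=n_j+j$, and consider only those $j$ for which $\alpha_{m_j}>0$. The $m_j$ are distinct and $\Gamma(n_j)\ge\gamma_{m_j}$. Therefore
$$G(\mathbf n,u^v)\le\sum_m\alpha_m\min\{1,v/\gamma_m\}\le\int_0^1\min\{1,v/s\}\,ds=v+v\log(1/v),$$
and (i) follows.

For (ii), write
$$\alpha_{m_j}=\Pi_j\,(1-\beta_{m_j})\prod_{i<j}\beta_{m_i},$$
where $\Pi_j$ is the product of $\beta_m$ over the $n_j$ stages before $m_j$ at which $\mathcal R$ is pulled. The $r$th of those stages is at least $r$, so $\Pi_j^\kappa\le\beta_1\cdots\beta_{n_j}=\Gamma(n_j)$. It follows that $\Pi_ju^v_{n_j}\le v^{1/\kappa}$. The remaining factors form a telescoping series with sum at most 1. Hence
$$G(\mathbf n,u^v)-v\le v^{1/\kappa}-v=\int_{1/\kappa}^1v^s\log(1/v)\,ds\le\int_{1/\kappa}^1\frac{ds}{es}=\frac{\log\kappa}{e}.$$

In particular, regular sequences have defect 0. Conversely, suppose that $\gamma_M\gamma_{M+2}>\gamma_{M+1}^2$. Taking $v=\gamma_{M+1}$ and $\mathbf n=(M-1,M,M,\cdots)$ gives
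$$G(\mathbf n,u^v)-v=\gamma_{M+2}-\gamma_{M+1}^2/\gamma_M>0. \tag{3.1}$$
This proves (iii). □

Theorems 2.1 and 3.1 give $V_0\ge eV/(e+1)$. This fraction can be obtained without knowing the discount sequence.

**Theorem 3.2.** *For each $R$ and $\lambda$ there is a randomized stopping strategy whose expected reward at every stage is at least $e/(e+1)$ times that of any strategy at the same stage.*

**Proof.** The choice at stage $m$ is $\mathcal F_{m-1}$-measurable. By (1.3), every strategy therefore has $EZ_m\le E(\lambda\vee\mu_{m-1})$.

Put $\xi_n=1-\mu_n/\lambda\le1$. Draw an independent $\Theta$ with density $1/t$ on $[1/e,1]$. Switch permanently to $\mathcal L$ after $N$ pulls, where $N$ is the first $n\ge0$ with $\xi_n\ge\Theta$. Then
$$\begin{aligned}EZ_m&=E\theta+\lambda E[\xi_N;\,N<m]\ge E\theta+\lambda E[\Theta;\,\Theta\le\xi_{m-1}]\\&=E\theta+\lambda E(\xi_{m-1}-1/e)^+\ge E(\lambda\vee\mu_{m-1})-\lambda/e .\end{aligned}$$
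Use this rule with probability $e/(e+1)$, and otherwise pull $\mathcal L$ throughout. □

## 4. Strategies with few returns

The constants in this section come from the renewal function $\phi$ of the uniform distribution. For $x\ge0$, let $\phi(x)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $x$. For $x<0$, let $\phi(x)=0$.

The renewal equation is $\phi(x)=1+\int_{x-1}^x\phi(t)\,dt$ for $x\ge0$. The function $\phi$ is continuous and strictly increasing on $[0,\infty)$, with $\phi(0)=1$ and
$$\phi'(x)=\phi(x)-\phi(x-1),\qquad x\ne0,1. \tag{4.1}$$
Thus $\phi(1)=e$, $\phi(2)=e^2-e$ and $\phi(3)=e^3-2e^2+e/2$. Wald's identity gives $2K\le\phi(K)\le2K+2$.

**Theorem 4.1.** *For every discount sequence, every bandit and every $k\ge0$,*
$$V-V_k\le\frac{E(\lambda-\theta)^+}{\phi(k+1)}. \tag{4.2}$$
*Over Bernoulli bandits and discount sequences with finitely many nonzero terms,*
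$$\sup\frac{V-V_k}{\lambda}=\frac1{\phi(k+1)}\qquad\text{and}\qquad\inf\frac{V_0}{V}=\frac e{e+1}.$$

We need three lemmas. The first turns certain sequences into Bernoulli bandits. Call $u$ *attainable* if $u_n=1-\sum_iw_i(1-r_i)^n$, where the sum is finite, $w_i\ge0$ and $0<r_i<1$.

**Lemma 4.1.** *If $u$ is attainable, there are Bernoulli bandits, indexed by $\lambda\downarrow0$, for which $V/\lambda\to1-u_0+J(u)$ and $V_k/\lambda\to1-u_0+J_k(u)$ for every $k$.*

**Proof.** Give $\theta$ mass $\lambda w_i/r_i$ at each $r_i$, and put the remaining mass at 0. For a nonrandomized strategy $\tau$, let $\mathbf n$ be the schedule it follows when every pull of $\mathcal R$ fails. By (1.2), uniformly in $\tau$,
$$W(\tau)/\lambda=\sum_iw_i+\sum_j\alpha_{n_j+j}-\sum_iw_iE(T\mid\theta=r_i)+O(\lambda).$$
Now $E(T\mid\theta=r)\ge\sum_j\alpha_{n_j+j}(1-r)^{n_j}$. Equality holds for the strategy that follows $\mathbf n$ until the first success and then stays with $\mathcal R$. That strategy makes no more returns than $\mathbf n$, and it has $W/\lambda=1-u_0+G(\mathbf n,u)+O(\lambda)$. □

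The second lemma is a fact about Riemann sums, for which no novelty is claimed. Its case $K=1$ amounts to the computation of Bergemann and Schlag (2008). For nonincreasing $g:[0,1]\to[0,1]$, put
$$Q_K(g)=\sup\Big\{\sum_{i=1}^K(s_i-s_{i-1})g(s_i):\ 0=s_0<s_1\le\cdots\le s_K\le1\Big\}.$$

**Lemma 4.2.** *Let $c=1/\phi(K)$. Then $\int_0^1g-Q_K(g)\le c$. Equality holds for some continuous nonincreasing $g$ with $g(0)=1$ and $g(1)=c$.*

**Proof.** For $0\le y<1$, consider the points $s_i=c\phi(y+i-1)$, $0\le i\le K$. By (4.1), the average over $y$ of the corresponding sums is
$$\int_0^Kc\phi'(x)g(c\phi(x))\,dx=\int_c^1g\ \ge\int_0^1g-c. \tag{4.3}$$
This proves the inequality.

For equality, put $\psi(x)=\phi(K-x)$. Define $g=1$ on $[0,c]$ and $g(c\phi(x))=c\psi(x)$ for $0\le x\le K$. In view of (4.3), it suffices to show that each set of points used there attains $Q_K(g)$.

Moving points from $(0,c)$ up to $c$ cannot decrease a sum. We may therefore write $s_i=c\phi(x_i)$ with $x_0<0\le x_1\le\cdots\le x_K\le K$. Let
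$$\Psi(x)=\int_{(-\infty,x]}\psi(t+1)\,d\phi(t),$$
the atom of $d\phi$ at 0 being included. This function is nondecreasing, vanishes for $x<0$, and is constant for $x\ge K-1$.

Fix $y\in[0,K]$. Since $\psi$ is nonincreasing,
$$\Psi(x)-\phi(x)\psi(y)=\int_{(-\infty,x]}[\psi(t+1)-\psi(y)]\,d\phi(t)$$
is greatest at $x=y-1$. Consequently
$$[\phi(y)-\phi(x)]\psi(y)\le\Psi(y)-\Psi(x)+C(y), \tag{4.4}$$
with equality at $x=y-1$, where
$$C(y)=[\phi(y)-\phi(y-1)]\psi(y)-\Psi(y)+\Psi(y-1).$$
The two jumps at $y=1$ cancel, so $C$ is continuous on $[0,K]$. Off the integers, (4.1) gives
$$C'(y)=\phi'(y)[\psi(y)+\psi'(y)-\psi(y+1)]=0.$$
Hence $C$ is constant. Summing (4.4) shows that every sum in the definition of $Q_K(g)$ is at most $c^2[\Psi(K-1)+KC]$. Equality holds when $x_i=y+i-1$ with $0\le y<1$. □

The third lemma reduces the number of returns by making pulls of $\mathcal L$ ahead of time.

**Lemma 4.3.** *Let $(S_n)$ be a bounded nonnegative submartingale with limit $S_\infty$, let $(N_j)$ be a strategy, and let $\varepsilon>0$. There is a strategy $(N_j')$ with at most $k$ returns, each $N_j'$ being one of the $N_i$, such that*
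$$\sum_jE[\alpha_{N_j+j}S_{N_j}]-\sum_jE[\alpha_{N'_j+j}S_{N'_j}]\le\frac{ES_\infty}{\phi(k+1)}+\varepsilon .$$
*In particular, $J(u)\le J_k(u)+1/\phi(k+1)$ for every nondecreasing $u$ with values in $[0,1]$.*

**Proof.** Put $K=k+1$, $b=ES_\infty$ and $b_j=ES_{N_j}$. We may assume $b>0$. By optional sampling, the $b_j$ are nondecreasing and at most $b$.

Choose integers $1\le d_1\le\cdots\le d_K$. For $j\ge d_1$, let $j^*$ be the largest $d_i$ not exceeding $j$, and define $N'_{j-d_1+1}=N_{j^*}$. This strategy has at most $K$ values. Because $\mathbf A$ is nonincreasing, its sum is at least $\sum_{j\ge d_1}E[\alpha_{N_{j^*}+j}S_{N_{j^*}}]$.

For $j\ge d_1$,
$$E[\alpha_{N_j+j}S_{N_j}-\alpha_{N_{j^*}+j}S_{N_{j^*}}]\le E\big[\alpha_{N_{j^*}+j}\{E(S_{N_j}\mid\mathcal F_{N_{j^*}})-S_{N_{j^*}}\}\big]\le\alpha_j(b_j-b_{j^*}),$$
since the expression in braces is nonnegative. Each term with $j<d_1$ is at most $\alpha_jb_j$. The total loss is therefore at most
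$$\sum_j\alpha_jb_j-\sum_{j\ge d_1}\alpha_jb_{j^*}. \tag{4.5}$$

For $0<s\le1$, let $j(s)$ be the index $j$ with $\gamma_{j+1}<s\le\gamma_j$. Put $g(s)=b_{j(s)}/b$ and $g(0)=1$. Then $g$ is nonincreasing, and the first sum in (4.5) equals $b\int_0^1 g$.

Given points $s_i$ as in the definition of $Q_K$, take the $d$'s to be the numbers $j(s_1),\cdots,j(s_K)$ in increasing order. For $s\in(s_{i-1},s_i]$ we have $j(s)^*\ge j(s_i)$. So the second sum in (4.5) is at least $b\sum(s_i-s_{i-1})g(s_i)$, and Lemma 4.2 applies. For the last assertion, take $S_n=u_n$ and deterministic $N_j$. □

**Proof of Theorem 4.1.** Given a strategy, replace each $N_j$ by the first $n\ge N_j$ with $\mu_n\le\lambda$, or by $\infty$ if there is none. The result is again a strategy, and no term of the last sum in (1.2) decreases. Now $\lambda-\mu_{N_j}\ge0$ whenever $N_j$ is finite. Apply Lemma 4.3 to $S_n=(\lambda-\mu_n)^+$. Since $ES_\infty\le E(\lambda-\theta)^+$, we obtain (4.2).

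For sharpness, let $K=k+1$ and $c=1/\phi(K)$, and let $g$ be the extremal function of Lemma 4.2. Fix an integer $P$. For a large integer $M$, let $\mathbf A$ consist of $P$ blocks followed by zeros. Block $p$ has $M^{3p}$ terms, each equal to $1/(PM^{3p})$.

Put $a_p=g(1-(p-1)/P)$ for $1\le p\le P+1$, and define
$$u_n=1-\sum_{p=1}^P(a_{p+1}-a_p)(1-M^{-3p-1})^n .$$
This sequence is attainable and nondecreasing, and $u_0=c$. As $M\to\infty$,
$$u_n\to a_p\quad\text{uniformly for }M^{3p-1}\le n\le2M^{3p}. \tag{4.6}$$
Note that block $p$ ends by stage $2M^{3p}$.

Consider the schedule that pulls $\mathcal R$ at the first $M^{3p-1}$ stages of each block $p$ and $\mathcal L$ at the others. By (4.6), it shows that
$$J(u)\ge P^{-1}\sum_{p=1}^Pa_p-o(1).$$

A schedule with at most $k$ returns has at most $K$ runs of $\mathcal L$. Let the runs that begin within the blocks begin at stages $m_1<\cdots<m_l$, and read $\gamma_{m_{l+1}}$ as 0. The $i$th run has weight at most $\gamma_{m_i}-\gamma_{m_{i+1}}$, and the number $n$ of earlier pulls of $\mathcal R$ is constant along it. If $m_i$ lies in block $p$, then
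$$0\le u_n\le a_p+o(1)\le g(\gamma_{m_i})+o(1).$$
Hence $J_k(u)\le Q_K(g)+o(1)$.

Apply Lemma 4.1, letting first $\lambda\to0$, then $M\to\infty$, and then $P\to\infty$. The lower limit of $(V-V_k)/\lambda$ is at least $\int_0^1 g-Q_K(g)=c$.

When $k=0$ we have $c=1/e$, $g(s)=\min\{1,c/s\}$ and $Q_1(g)=c$. In the same limit, therefore, $V_0/\lambda\to1$ and $V/\lambda\to1+1/e$. The opposite bounds follow from (4.2) and (1.1). □

## 5. Bernoulli bandits with a given discount sequence

The discount sequences in the last proof were chosen to be unfavorable, while the extremal arms of Section 2 take more than two values. We now fix $\mathbf A$ and allow only Bernoulli arms. Let $B(\mathbf A)$ be the supremum of $(V-V_0)/\lambda$ over Bernoulli bandits.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that, for every discount sequence,*
$$c_0\,D(\mathbf A)^7\le B(\mathbf A)\le D(\mathbf A). \tag{5.1}$$
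*Also, whenever $\gamma_M>0$,*
$$B(\mathbf A)\ge\gamma_{M+2}-\gamma_{M+1}^2/\gamma_M. \tag{5.2}$$

**Remark.** With Theorem 3.1(iii), this recovers the fact that $V=V_0$ for all Bernoulli bandits exactly when $\mathbf A$ is regular. It also shows that, along any sequence of discount sequences, $B\to0$ if and only if $D\to0$. We have not found the exact value of $B(\mathbf A)$ in general, and we do not claim that the exponent 7 is best possible.

**Proof.** Write $B$ and $D$ for the two quantities. Theorem 2.1 gives $B\le D$. Both lower bounds rest on the following consequence of Lemma 4.1:
$$J(u)-J_0(u)\le B\quad\text{for every attainable }u. \tag{5.3}$$

For (5.2), assume that the right side is positive. Then $h=\alpha_M/\gamma_M>0$. Take $u_n=1-hz^{n-M+1}$ with $0<z<h$. Since $u_n<0$ for $n<M-1$, we have $J_0(u)=\gamma_{M+1}$. Using the schedule in (3.1) and letting $z\to0$ gives (5.2).

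To prove the lower bound in (5.1), put $f_d(n)=\Gamma(n+d)/\Gamma(n)$ when $\Gamma(n)>0$, and let
$$\omega=\sup\{\Gamma(b)[f_d(b)-f_d(a)]:\ d\ge1,\ 0\le a\le b,\ \Gamma(b)>0\}.$$
We bound $D$ in terms of $\omega$, and then $\omega$ in terms of $B$.

*Part I, $D^2\le2\omega$.* Consider a schedule with at most $k+1$ values and with $G(\mathbf n,u^v)>0$. Replace every entry at which $\Gamma$ vanishes by the largest entry at which it does not. This cannot decrease $G$.

Let the values now be $a_1<\cdots<a_l$. Let $d_i$ be the number of entries not exceeding $a_i$, and let $v_i=\Gamma(a_i)\wedge v$. Summing over each run of equal entries gives
$$G(\mathbf n,u^v)=v_1+\sum_{i<l}[v_{i+1}f_{d_i}(a_{i+1})-v_if_{d_i}(a_i)]\le v+k\omega,$$
because $v_{i+1}\le v_i$ and $v_{i+1}\le\Gamma(a_{i+1})$.

By Lemma 4.3, $D\le k\omega+1/(2k+2)$ for every $k$. Take $k+1=\lceil(2\omega)^{-1/2}\rceil$, or let $k\to\infty$ if $\omega=0$. This gives $D\le(2\omega)^{1/2}$.

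*Part II, attainable sequences adapted to $\mathbf A$.* Fix an integer $P\ge2$. For $1\le i\le P$, let $t_i$ be the last $n$ with $\Gamma(n)\ge i/P$. Put
$$\ell_i(n)=\Gamma(t_i)-\alpha_{t_i+1}(n-t_i),\qquad F(n)=\sum_{i=1}^Pe^{P\ell_i(n)} .$$
Each $\alpha_{t_i+1}$ is positive. So $F$ is strictly decreasing, and $1-CF$ is attainable for every $C>0$.

Since $\mathbf A$ is nonincreasing, $\Gamma$ is convex, and hence $\ell_i\le\Gamma$. If $\Gamma(n)\ge1/P$ and $i=\lfloor P\Gamma(n)\rfloor$, then $n\le t_i$ and $\ell_i(n)\ge i/P$. Therefore
$$F(n)\le Pe^{P\Gamma(n)}\ \text{ for all }n,\qquad F(n)\ge e^{P\Gamma(n)-1}\ \text{ if }\Gamma(n)\ge1/P. \tag{5.4}$$

*Part III, the bound on $\omega$.* We shall show that
$$\omega\le2P^2B+(6+4\log P)/P. \tag{5.5}$$
Fix $d$ and $a<b$, and write $f=f_d$. We may assume that $\Gamma(b)\ge1/P$, since otherwise $\Gamma(b)[f(b)-f(a)]\le1/P$.

Put $I=P^2$. Let $C_0<\cdots<C_I$ be the geometric progression with
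$$C_0=\frac1{PF(a)},\qquad C_I=\frac1{PF(b)}.$$
By (5.4), $\log(C_I/C_0)\le P+\log P\le2P$. Thus $1-C_i/C_{i+1}\le2/P$.

Let $S_i$ be the supremum over $n$ of $\Gamma(n)[1-C_iF(n)]$. Taking $n=b$ shows that $S_i\ge\Gamma(b)/2>0$. Since $\Gamma(n)\to0$, the supremum is attained at some finite $m_i$. Necessarily $\Gamma(m_i)>0$ and $C_iF(m_i)<1$.

Write $y_i=\Gamma(m_i)$ and $z_i=\Gamma(m_i)F(m_i)$. The maximizing properties of $m_i$ and $m_{i+1}$ give
$$C_i(z_i-z_{i+1})\le y_i-y_{i+1}\le C_{i+1}(z_i-z_{i+1}).$$
Hence $z_i\ge z_{i+1}$, so that $m_i\le m_{i+1}$. Moreover, the number $S_i'=y_{i+1}-C_iz_{i+1}$ satisfies
$$0\le S_i-S_i'\le(1-C_i/C_{i+1})(y_i-y_{i+1})\le(2/P)(y_i-y_{i+1}).$$

Apply (5.3) to $u=1-C_iF$, for which $J_0(u)=S_i$. The schedule whose first $d$ entries are $m_i$ and whose other entries are $m_{i+1}$ has
$$G=S_i[1-f(m_i)]+S_i'f(m_{i+1}).$$
Since $0\le f\le1$, it follows that
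$$S_i[f(m_{i+1})-f(m_i)]\le B+(2/P)(y_i-y_{i+1}).$$
The right side is nonnegative and $\Gamma(b)\le2S_i$. Summing over $i$ therefore yields
$$\Gamma(b)[f(m_I)-f(m_0)]\le2P^2B+4/P. \tag{5.6}$$

It remains to replace $m_0$ by $a$ and $m_I$ by $b$. Put $\sigma=(1+2\log P)/P$. On the one hand,
$$\Gamma(m_0)\ge S_0\ge\Gamma(a)-1/P.$$
On the other hand, $F(m_0)<PF(a)$. If $\Gamma(m_0)>\Gamma(a)$, then (5.4) applies and gives $\Gamma(m_0)\le\Gamma(a)+\sigma$. Thus $|\Gamma(m_0)-\Gamma(a)|\le\sigma$ in all cases. Now
$$\Gamma(a)[f(m_0)-f(a)]=[\Gamma(m_0+d)-\Gamma(a+d)]-f(m_0)[\Gamma(m_0)-\Gamma(a)].$$
The right side is a difference of two numbers, each lying between 0 and $\Gamma(m_0)-\Gamma(a)$; for the first of them this follows from the convexity of $\Gamma$. Since $\Gamma(b)\le\Gamma(a)$, we get $\Gamma(b)|f(m_0)-f(a)|\le\sigma$.

The same argument gives $\Gamma(b)|f(m_I)-f(b)|\le\sigma$. Together with (5.6), these bounds prove (5.5).

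If $B=0$, letting $P\to\infty$ gives $\omega=0$. Otherwise $0<B\le1/e$, and we take $P=\lceil B^{-1/3}\rceil$. Then
$$\omega\le B^{1/3}[14+4\log(2B^{-1/3})],$$
which is at most an absolute constant times $B^{2/7}$. By Part I, $D^7$ is at most an absolute constant times $B$. □

We close with two cases in which the Bernoulli loss is determined exactly.

**Example 5.1.** For $\mathbf A=\frac16(4,1,1,0,\cdots)$, the right side of (5.2) with $M=1$ equals $1/18$. By Example 2.1, $B=D=1/18$.

**Example 5.2.** Consider quasi-hyperbolic discounting:
$$\alpha_1=1-p,\qquad \alpha_m=p(1-\delta)\delta^{m-2}\quad(m\ge2),$$
where $0<p<\delta<1$. For $n\ge1$ we have $\Gamma(n)=p\delta^{n-1}$ and $\alpha_{n+j}/\Gamma(n)=(1-\delta)\delta^{j-1}$. A schedule with exactly $d<\infty$ zero entries therefore satisfies
$$G(\mathbf n,u^v)-v\le(v\wedge p)\delta^d-v\Gamma(d).$$
This is at most 0 for $d=0$ and at most $p(\delta-p)$ for $d\ge1$. The schedule consisting entirely of zeros has $G=v$. Since (5.2) with $M=1$ gives $B\ge p(\delta-p)$, we conclude that
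$$B(\mathbf A)=D(\mathbf A)=p(\delta-p).$$
For $M=1$, the bandits used to prove (5.2) have $V_0/\lambda\to\alpha_1+\gamma_2=1$. Hence $V\le[1+p(\delta-p)]V_0$ is the best possible bound, for Bernoulli bandits as well as for general ones.
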